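\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sX}{\mathcal{X}}
\DeclareMathOperator{\Sym}{Sym}

\subjclass[2020]{62R01, 62H25, 14N07}
\keywords{factor analysis model, higher-order cumulants, polynomial interpolation, identifiability}

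\title[Higher Order Factor Analysis with Any Number of Factors]{The Dimension of Higher Order Factor Analysis Models with Any Number of Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the $k$th-order factor analysis model, $p$ observed random variables are linear combinations of $m$ independent hidden factors plus independent noise, and one records their cumulant tensors of orders $2,\ldots,k$. We determine the dimension of this model for every $k\ge3$ and all $p$ and $m$. It is given by a parameter count, with no exceptional cases. The formula previously stated for $m<p$ is too small by $\binom m2$, because it was derived for lower-triangular loading matrices only. We deduce exactly when the model has positive codimension, and exactly when generic cumulants determine the loadings up to finitely many choices. For fixed $k$, both thresholds grow like $p^{k-1}/k!$. We also show that the loadings are generically unique, up to order and scaling, whenever $m$ is at least one below the second threshold.
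\end{abstract}

\maketitle

\section{Introduction}

Factor analysis explains the dependence among the coordinates of an observed random vector $X\in\R^p$ through a hidden random vector $Y\in\R^m$ of \emph{factors}. The two are related by
\begin{equation}\label{eq: model}
X=\Lambda Y+\varepsilon\,,
\end{equation}
where $\Lambda\in\R^{p\times m}$ is the matrix of \emph{loadings}, $\varepsilon$ is a noise vector, and the $m+p$ coordinates of $Y$ and $\varepsilon$ are independent. In the Gaussian case only the covariance matrix is informative. For $m\le p$, the resulting model has dimension $\min\{p(m+1)-\binom m2,\binom{p+1}2\}$, see \cite[Theorem 2]{DSS}. The term $\binom m2$ accounts for the rotations of the factors, which the covariance matrix cannot detect.

Without Gaussianity, cumulants of higher order carry further information. Mooijaart \cite{Moo} and Bonhomme and Robin \cite{BR} used moments of order at most four to identify the loadings. Ardiyansyah and Sodomaco \cite{AS} defined the \emph{$k$th-order factor analysis model}, which consists of the cumulant tensors of $X$ of orders $2,\ldots,k$, and studied its dimension $d_k$. For $k\ge3$ and $p\ge m+1$, the value given in \cite[Theorem 3.1 and Remark 3.3]{AS} is
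\begin{equation}\label{eq: old formula}
(k-1)p+(k-2)m+pm-\binom m2\,.
\end{equation}
Their argument begins by rotating $\Lambda$ into lower-triangular form. A rotation does not preserve diagonal tensors of order three or more, so their computation concerns a submodel, see Remark \ref{rmk: comparison}.

In this paper we put no restriction on $\Lambda$ or on the number of factors. We prove that, for all $k\ge3$,
\[
d_k=\min\left\{\binom{p+k}{k}-p-1\,,\ \ m(p-1)+\sum_{r=2}^k\min\left\{m+p,\binom{p+r-1}{r}\right\}\right\}.
\]
For $p\ge m+1$ this corrects \eqref{eq: old formula}. The main difficulty, however, lies beyond that range: for fixed $k$, the model fills its ambient space only when $m$ reaches about $p^{k-1}/k!$. The formula gives the number of free parameters needed in model selection, and it tells us how many factors can be recovered from cumulants of order at most $k$.

Without the noise term, the Zariski closure of the model is the cone over a secant variety of a \emph{Veronese scroll}. These varieties were studied by Comon, Qi and Usevich \cite{CQU}, who derived identifiability from the component of top degree, and by Angelini, Galuppi, Mella and Ottaviani \cite{AGMO}, who studied the number of decompositions of a general vector of forms. See \cite{WS} for related results in independent component analysis. For a single cumulant tensor, the dimension follows from the theorem of Alexander and Hirschowitz \cite{AH}. For several tensors, the $p-1$ tangency conditions contributed by a factor have to be shared among forms of different degrees. We share them by specializing points to a hyperplane, as in the Horace method \cite{Hir,BO}. The specialization involves only the two highest degrees, and it works uniformly in a linear subspace that records the effect of all lower degrees. This allows an induction on $k$. No computer calculation is used.

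Section \ref{sec: prelim} recalls the model, translates its dimension into an interpolation problem, and collects the interpolation results that we need. In Section \ref{sec: main} we prove the dimension formula (Theorem \ref{thm: dimension}). We then derive the thresholds for positive codimension and for identifiability (Theorem \ref{thm: threshold}). The uniqueness statement there relies on a criterion of Massarenti and Mella \cite{MM}.

\section{Preliminaries on higher order factor analysis and interpolation}\label{sec: prelim}

\begin{notation}
We write $[m]=\{1,\ldots,m\}$. The case $p=1$ is trivial, so we assume $p\ge2$ and set $n=p-1$. The standard basis of $\C^p$ is $e_1,\ldots,e_p$. Let $R_r$ be the space of forms of degree $r$ on $\C^p$. It is dual to $\Sym^r(\C^p)$ via $\langle f,v^{\otimes r}\rangle=f(v)$. We regard the gradient $\nabla f(v)$ as a linear form on $\C^p$. The dimensions of the spaces of forms of degree $r$ on $\PP^n$, $\PP^{n-1}$ and $\PP^{n-2}$ are
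\[
N_r=\binom{n+r}{r}\,,\qquad N'_r=\binom{n-1+r}{r}=N_r-N_{r-1}\,,\qquad N''_r=\binom{n-2+r}{r}=N'_r-N'_{r-1}\,.
\]
A property holds for \emph{general} data if it holds on a nonempty Zariski open set. A linear map has \emph{maximal rank} if it is injective or surjective.
\end{notation}

\begin{definition}[{\cite[Definitions 2.8 and 2.9]{AS}}]
Consider all random vectors $X$ as in \eqref{eq: model}, where the coordinates of $Y$ and $\varepsilon$ are mutually independent, centered, and have finite moments up to order $k$. The set of their tuples of cumulant tensors of orders $2,\ldots,k$ is denoted by $\sC^{(\le k)}_{p,m}$, and the corresponding set of tuples of moment tensors by $\sM^{(\le k)}_{p,m}$.
\end{definition}

The relations between moments and cumulants define a polynomial automorphism of $\prod_{r=2}^k\Sym^r(\R^p)$ taking one set to the other. Hence their Zariski closures have the same dimension $d_k$ and the same codimension $c_k$.

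Let $\lambda_1,\ldots,\lambda_m$ be the columns of $\Lambda$, and let $\delta_j^{(r)}$ and $\varepsilon_i^{(r)}$ be the $r$th cumulants of $Y_j$ and $\varepsilon_i$. Cumulants are multilinear, and additive on independent summands. So the cumulant tensors of $X$ are the components of
\begin{equation}\label{eq: phi}
\varphi_k(\Lambda,\delta,\varepsilon)\coloneqq\Bigg(\sum_{j=1}^m\delta_j^{(r)}\lambda_j^{\otimes r}+\sum_{i=1}^p\varepsilon_i^{(r)}e_i^{\otimes r}\Bigg)_{r=2}^k\,,
\end{equation}
see \cite[Proposition 2.10]{AS}. From now on we allow complex arguments in $\varphi_k$. The following map describes the cokernel of its Jacobian matrix.

\begin{definition}
Let $s\ge m$, let $v_1,\ldots,v_s\in\C^p$ be nonzero vectors, and let $\delta_j^{(r)}\in\C$ be \emph{weights}, for $j\in[m]$ and $2\le r\le k$. Let $I_r\subset R_r$ be the space of forms vanishing at $v_1,\ldots,v_s$, and let $T_j$ be the $n$-dimensional space of linear forms vanishing at $v_j$. By Euler's identity, $\nabla f(v_j)\in T_j$ for $f\in I_r$. We define
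\[
\Phi\colon\bigoplus_{r=2}^kI_r\longrightarrow\bigoplus_{j=1}^mT_j\,,\qquad(f_2,\ldots,f_k)\longmapsto\Bigg(\sum_{r=2}^k\delta_j^{(r)}\nabla f_r(v_j)\Bigg)_{j=1}^m\,.
\]
For general vectors, $I_r$ has dimension $a_r\coloneqq\max\{0,N_r-s\}$.
\end{definition}

\begin{proposition}\label{prop: codimension is kernel}
For $s=m+p$ and general vectors and weights, we have $c_k=\dim\ker\Phi$.
\end{proposition}

\begin{proof}
Fix $k+1$ distinct real numbers. By the Vandermonde determinant, the first $k$ moments of the distributions supported on them fill a simplex with nonempty interior in $\R^k$. So their first $k$ cumulants also fill a set with nonempty interior, and centering does not change the cumulants of order at least two. Thus $\sC^{(\le k)}_{p,m}$ contains the image under $\varphi_k$ of a nonempty open set of real parameters. It is therefore Zariski dense in the image of $\varphi_k$, and $d_k$ is the generic rank of the Jacobian matrix of $\varphi_k$.

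Differentiate \eqref{eq: phi} with respect to $\varepsilon$, $\delta$ and $\Lambda$. A tuple $(f_2,\ldots,f_k)$ annihilates the image of the Jacobian matrix if and only if
\[
f_r(e_i)=0\,,\qquad f_r(\lambda_j)=0\,,\qquad\sum_{r=2}^k\delta_j^{(r)}\nabla f_r(\lambda_j)=0
\]
for all indices. These equations define $\ker\Phi$ for the vectors $\lambda_1,\ldots,\lambda_m,e_1,\ldots,e_p$. A general tuple of $m+p$ vectors has this form after a linear change of coordinates.
\end{proof}

We now turn to interpolation in a single degree. For a zero-dimensional scheme $Z\subset\PP^n$, let $I_Z(r)\subset R_r$ be the space of forms vanishing on $Z$. We say that $Z$ has \emph{maximal rank in degree $r$} if $\dim I_Z(r)=\max\{0,N_r-\deg Z\}$. A \emph{simple point} has degree $1$. A \emph{double point} has degree $n+1$ and imposes a singularity.

\begin{theorem}[Alexander--Hirschowitz \cite{AH}, see also \cite{BO}]\label{thm: AH}
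Let $n\ge1$ and $r\ge3$. A union $Z$ of $y$ general double points of $\PP^n$ has maximal rank in degree $r$, unless $(n,r,y)$ is one of $(2,4,5)$, $(3,4,9)$, $(4,3,7)$, $(4,4,14)$. In these four cases $\dim I_Z(r)$ is $1$ instead of $0$.
\end{theorem}

A general simple point imposes one condition on any nonzero space of forms. This removes the exceptions, and gives the following statement.

\begin{lemma}\label{lem: one degree}
A general union of double points and at least one simple point has maximal rank in every degree $r\ge3$. In particular, for general $v_1,\ldots,v_s$, for $r\ge3$ and for $J\subsetneq[s]$, the gradient map $I_r\to\bigoplus_{j\in J}T_j$ has maximal rank.
\end{lemma}

The next two lemmas are applications of the Horace method. In both of them $n\ge2$, and $H=\{h=0\}\subset\PP^n$ is a hyperplane.

\begin{lemma}\label{lem: simple points on H}
Let $Z\subset\PP^n$ be a general union of double points and at least one simple point, and let $P$ be a set of $t$ general points of $H$. Then $Z\cup P$ has maximal rank in degree $r\ge1$ in each of the following cases:
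\begin{itemize}
\item[$(a)$] $Z$ has no double points and $t\le N'_r$;
\item[$(b)$] $r\ge4$ and $t\le N'_r$;
\item[$(c)$] $r=3$ and $t\le N'_3-\binom n2$.
\end{itemize}
\end{lemma}

\begin{proof}
A general point of $H$ imposes one condition on a space of forms, unless all of them are divisible by $h$. Hence
\[
\dim I_{Z\cup P}(r)=\max\{\dim I_Z(r)-t,\ \dim I_Z(r-1)\}\,.
\]
As $Z$ has maximal rank in degree $r$, it suffices to show that $\dim I_Z(r-1)\le\max\{0,N_r-\deg Z-t\}$. In cases $(a)$ and $(b)$ this holds because $Z$ also has maximal rank in degree $r-1$.

For $(c)$, consider the quadrics singular at $y$ general points. There are none if $y>n$. If $y\le n$, they form a space of dimension $\binom{n+2-y}2=N_2-y(n+1)+\binom y2$. Therefore $\dim I_Z(2)\le\max\{0,N_2-\deg Z+\binom n2\}$, which gives the required bound.
\end{proof}

By a \emph{flat point} we mean a double point of $H\cong\PP^{n-1}$, viewed as a subscheme of $\PP^n$. It has degree $n$.

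\begin{lemma}\label{lem: Horace}
Let $r\ge4$. Let $Z$ be a union of double, flat and simple points at general points of $H$, and of double and simple points at general points of $\PP^n$. Assume that $\deg(Z\cap H)\le N'_r$, that at least one simple point lies on $H$, and that at least $n$ simple points lie off $H$. Then $Z$ has maximal rank in degree $r$.
\end{lemma}

\begin{proof}
After adding general simple points we may assume that $\deg Z\ge N_r$, and we have to show that $I_Z(r)=0$. By semicontinuity we may specialize $Z$. Move double points to general points of $H$, one at a time, for as long as this is possible with $\deg(Z\cap H)\le N'_r$. Then let $t$ be the number of double points supported on $H$, let $\sigma\ge n$ be the number of simple points off $H$, and put $\sigma_1=N'_r-\deg(Z\cap H)$. We have $t\le N'_r/n\le N'_{r-1}<N_{r-1}$.

We check that $\sigma_1<\sigma$. If a double point remains off $H$, then $\sigma_1\le n-1$. Otherwise $N_r\le\deg Z=N'_r-\sigma_1+t+\sigma$, so $\sigma-\sigma_1\ge N_{r-1}-t>0$.

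Now move $\sigma_1$ simple points to $H$, so that $\deg(Z\cap H)=N'_r$. By Lemma \ref{lem: one degree} applied on $H$, every element of $I_Z(r)$ has the form $hg$. The form $g$ vanishes on the part of $Z$ off $H$, which still contains a simple point, and at $t$ general points of $H$. This scheme has degree $\deg Z-N'_r\ge N_{r-1}$. If $r\ge5$, then $g=0$ by Lemma \ref{lem: simple points on H}$(b)$. If $r=4$, then $g=0$ by Lemma \ref{lem: simple points on H}$(c)$, because
\[
N'_3-t\ge N'_3-\frac{N'_4}n=\frac{(n-1)(n+1)(n+2)}8\ge\binom n2\,.\qedhere
\]
\end{proof}

\section{Main results}\label{sec: main}

We first compute the dimension of the model. Afterwards, in Theorem \ref{thm: threshold}, we describe how the codimension and the identifiability of the loadings depend on $m$.

\begin{theorem}\label{thm: dimension}
Let $k\ge3$, $p\ge2$ and $m\ge0$. The dimension of the $k$th-order factor analysis model is
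\begin{equation}\label{eq: dimension}
d_k=\min\left\{\binom{p+k}{k}-p-1\,,\ \ m(p-1)+\sum_{r=2}^k\min\left\{m+p,\binom{p+r-1}{r}\right\}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
The ambient space has dimension $\sum_{r=2}^kN_r=\binom{p+k}k-p-1$. So \eqref{eq: dimension} is equivalent to
\begin{equation}\label{eq: codimension}
c_k=\max\{0,\ a_2+\cdots+a_k-mn\}\qquad\text{for } s=m+p\,.
\end{equation}
By Proposition \ref{prop: codimension is kernel}, we must show that $\Phi$ has maximal rank for general vectors and weights. The three claims below cover all cases.

We repeatedly use the following operation, which we call \emph{splitting}. Partition the degrees $\{2,\ldots,k\}$ into blocks, assign each index $j\in[m]$ to one block, and set $\delta_j^{(r)}=0$ for $r$ outside that block. Then $\Phi$ becomes a direct sum of maps of the same kind. If the summands are all surjective, or all injective, then so is $\Phi$ for general weights.

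\medskip
\noindent{\bf Claim 1.} If $k\ge4$ and $s=m+p<N_2$, then $\Phi$ is surjective.

\smallskip
Here $m+1\le N_2-p=\binom{n+1}2$. Hence $mn+s=(m+1)(n+1)\le n(n+1)^2/2\le N_4$, the last inequality being equivalent to $n^3-3n^2+14n+24\ge0$. So $mn\le a_4$, and by Lemma \ref{lem: one degree} the restriction of $\Phi$ to $I_4$ is already surjective.

\medskip
\noindent{\bf Claim 2.} If $k=3$ and $s=m+p<N_2$, then $\Phi$ has maximal rank.

\smallskip
If $mn\le a_3$, then $\Phi|_{I_3}$ is surjective by Lemma \ref{lem: one degree}. So assume $mn>a_3$, in which case $\Phi|_{I_3}$ is injective. Then $m\ge1$, so $s<N_2$ forces $p\ge3$. Moreover $m+1>N_3/p=(p+1)(p+2)/6\ge2p-3$, since $(p-4)(p-5)\ge0$. Thus
\begin{equation}\label{eq: m large}
m\ge2p-3\,.
\end{equation}
Put $\alpha_j=\delta_j^{(2)}/\delta_j^{(3)}$. For $0\le i\le p$, let $W_i$ be the space of pairs $(f,g)\in R_2\oplus R_3$ that vanish at $v_1,\ldots,v_{m+i}$ and satisfy $\alpha_j\nabla f(v_j)+\nabla g(v_j)=0$ for $j\in[m]$. Then $W_p=\ker\Phi$.

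Let $x_0$ be a new variable. The map $(f,g)\mapsto x_0f+g$ identifies $W_0$ with the space of cubics on $\PP^p$ that are singular at $[1:0]$ and at the $m$ points $[\alpha_j:v_j]$. Up to a projective transformation, these are $m+1$ general points. By Theorem \ref{thm: AH}, either $\dim W_0\le1$ or $\dim W_0=N_2+N_3-m(p+1)$.

The number $u_i=\dim W_{i-1}-\dim W_i$ is the rank of the evaluation map $W_{i-1}\to\C^2$ at a general vector. Hence $2\ge u_1\ge\cdots\ge u_p$, and $u_p\ge1$ if $W_p\ne0$. If $W_p=0$, then $\Phi$ is injective. If $u_p=2$, then $\dim W_p=N_2+N_3-m(p+1)-2p=a_2+a_3-mn$, so $\Phi$ is surjective.

It remains to exclude that $u_p=1$ and $W_p\ne0$. In that case all elements of $W_{p-1}$ are proportional over the field of rational functions. So they have the form $\psi\cdot(f_0,g_0)$, where $(f_0,g_0)$ is a fixed coprime pair and $\psi$ is a form. Since $\dim W_{p-1}\ge2$, we have $\deg\psi\ge1$. Take a nonzero pair $(f,g)\in W_p$. Then $f\ne0$ because $\Phi|_{I_3}$ is injective, and so $\deg\psi\le2$.

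If $\deg\psi=1$, then $f$ is a product of two linear forms. It then vanishes at no more than $2(p-1)$ of the general vectors $v_j$, whereas $s\ge3p-3$ by \eqref{eq: m large}. This is a contradiction.

If $\deg\psi=2$, then $g=\ell f$ for a linear form $\ell$, and $(\alpha_j+\ell(v_j))\nabla f(v_j)=0$ for all $j\in[m]$. The hyperplane $x_0+\ell=0$ contains at most $p$ of the points $[\alpha_j:v_j]$. By \eqref{eq: m large}, we can therefore choose $p-3$ of the vectors $v_j$ at which $f$ is singular. Projecting from their span, we obtain a plane conic through $s-(p-3)\ge2p\ge6$ general points. This contradiction proves Claim 2.

\medskip
\noindent{\bf Claim 3.} If $k\ge2$, $s\ge N_2$ and $0\le m\le s-p$, then $\Phi$ has maximal rank.

\smallskip
We fix $p$ and $s$, and use induction on $k$ for all $m$ at once. Note that $a_2=0$. If $k\le3$ or $a_{k-1}=0$, the claim follows from Lemma \ref{lem: one degree}. So let $k\ge4$ and $a_{k-1}>0$. Then $a_k=a_{k-1}+N'_k$.

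\smallskip
\noindent\emph{Step 1: reductions.} Divide by $n$ with remainder:
\[
a_2+\cdots+a_{k-2}=q_0n+\rho_0\,,\qquad a_{k-1}=qn+\rho\,,\qquad a_k=q'n+\rho'\,.
\]
If $m\le q_0+q+q'$, split into the blocks $\{2,\ldots,k-2\}$, $\{k-1\}$ and $\{k\}$. By induction and Lemma \ref{lem: one degree}, $\Phi$ is surjective. So assume that
\begin{equation}\label{eq: m critical}
m>q_0+q+q'\,.
\end{equation}
If $\rho'=0$, assign $q'$ indices to the block $\{k\}$ and the others to $\{2,\ldots,k-1\}$. The first summand is an isomorphism, and the second has maximal rank by induction. So assume $\rho'\ge1$. In particular $n\ge2$.

If $s\ge N_{k-2}$, then $q_0=\rho_0=0$. If in addition $\rho=0$ or $m\ge q+q'+2$, then splitting shows that $\Phi$ is injective.

If $s<N_{k-2}$, then $k\ge5$. For $k=5$, the bounds $m\le s-n-1$ and $s\le N_3-1$ give
\[
n(q+q'-m)\ge N_4+N_5-2s-2(n-1)-n(s-n-1)\ge\frac{n(n-6)}{20}N_3+n^2+4\,.
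\]
The right-hand side equals $4,4,6,15$ for $n=2,3,4,5$, and it is positive for $n\ge6$. This contradicts \eqref{eq: m critical}. We are left with two cases:
\begin{itemize}
\item[(A)] $s\ge N_{k-2}$, $\rho\ge1$ and $m=q+q'+1$;
\item[(B)] $s<N_{k-2}$ and $k\ge6$.
\end{itemize}
In case (A), choose a partition $[m]=F\sqcup G$ with $|F|=q$. In case (B) we have $a_{k-1}>N'_{k-1}\ge n$, so $q\ge1$. Here we choose a partition $[m]=J_0\sqcup\{w\}\sqcup F\sqcup G$ with $|J_0|=q_0$ and $|F|=q-1$. In both cases $|G|=m-q_0-q\ge q'+1$. We set
\[
\eta\coloneqq a_{k-1}-n|F|=\begin{cases}\rho&\text{in case (A)}\\ n+\rho&\text{in case (B)}\end{cases}
\]
so that $1\le\eta\le2n-1$. Our goal is to find, for general vectors, weights for which $\dim\ker\Phi$ is at most
\[
E\coloneqq\max\{0,\ a_2+\cdots+a_k-mn\}=\max\{0,\ a_k-n|G|+\rho+\rho_0\}\,.
\]

\smallskip
\noindent\emph{Step 2: elimination of the lower degrees.} Let $v=(v_1,\ldots,v_s)$ be any tuple of nonzero vectors, and let $\alpha,\beta\in\C^{F\cup G}$. In case (B), let also $U\subset T_w$ be a subspace of dimension $\rho_0$. In case (A), all references to $w$ and $U$ below are to be omitted. Let $K(v,U,\alpha,\beta)$ be the space of pairs $(f,g)\in R_{k-1}\oplus R_k$ that vanish at $v_1,\ldots,v_s$ and satisfy
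\[
\nabla f(v_w)\in U\,,\qquad\alpha_j\nabla f(v_j)+\beta_j\nabla g(v_j)=0\quad\forall\,j\in F\cup G\,.
\]
Call $v$ \emph{good} if for every $U$ there are $\alpha,\beta$ such that $\dim K(v,U,\alpha,\beta)\le E$.

The good tuples form a Zariski open set. Indeed, the pairs $(v,U)$ form a Grassmann bundle over $(\C^p\setminus\{0\})^s$. For fixed $\alpha,\beta$, the locus $\dim K>E$ is closed in this bundle by semicontinuity. The intersection of these loci over all $\alpha,\beta$ is closed. Its image in the base is the set of tuples that are not good, and it is closed because the projection is proper.

We show that the induction step follows once we have one good tuple. In that case a general $v$ is good. In case (A) the space $K$ is $\ker\Phi$, and we are done.

In case (B), apply the induction hypothesis in degrees $2,\ldots,k-2$ to the index sets $J_0$ and $J_0\cup\{w\}$. For general weights, the kernel of $\bigoplus_{r\le k-2}I_r\to\bigoplus_{j\in J_0}T_j$ has dimension $\rho_0$ and maps isomorphically onto a subspace $U\subset T_w$. Choose $\alpha,\beta$ for this $U$. Put $\delta_j^{(r)}=0$ for $j\in F\cup G$ and $r\le k-2$, and
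\[
\big(\delta_j^{(k-1)},\delta_j^{(k)}\big)=\begin{cases}(0,0)&\text{if }j\in J_0\\(1,0)&\text{if }j=w\\(\alpha_j,\beta_j)&\text{if }j\in F\cup G\,.\end{cases}
\]
Then $(f_2,\ldots,f_k)\mapsto(f_{k-1},f_k)$ is an isomorphism from $\ker\Phi$ onto $K(v,U,\alpha,\beta)$. Hence $\dim\ker\Phi\le E$.

\smallskip
\noindent\emph{Step 3: construction of a good tuple.} In Step 4 we will find nonnegative integers $b,y,z$ such that
\begin{gather}
nb+y+z=N'_{k-1}\,,\qquad y\ge\eta\,,\qquad z\le s-m-n\,,\qquad b+z\ge1\,,\label{eq: num1}\\
b\le|F|\,,\quad\text{with equality in case (A)}\,,\label{eq: num2}\\
b+\eta\le N'_{k-2}\,,\label{eq: num3}\\
y\le q'+1\,,\qquad(n-1)(y-b)\le N''_k\,.\label{eq: num4}
\end{gather}
Choose $F_H\subset F$ of size $b$, and $G_0\subset G_H\subset G$ with $|G_0|=\eta$ and $|G_H|=y$. Fix a hyperplane $H=\{h=0\}$. Take $v_j$ general on $H$ for $j\in F_H\cup G_H$ and for $z$ of the indices $j>m$. Take all other $v_j$ general in $\C^p$. At least $n$ of the vectors with $j>m$ lie off $H$. We prove that this tuple is good.

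Put $(\alpha_j,\beta_j)=(1,0)$ for $j\in F$. Then, for $(f,g)\in K$, the restriction $f|_H$ vanishes on $b$ double points and $y+z\ge1$ simple points of $H$. Their total degree is $N'_{k-1}$, so $f=hf'$ by Lemma \ref{lem: one degree}. The conditions that $f$ vanish at all $v_j$ and be singular for $j\in F$ now read $f'\in V\coloneqq I_Z(k-2)$. Here $Z$ consists of double points at $v_j$ for $j\in F\setminus F_H$, simple points at all other $v_j$ off $H$, and simple points at $v_j$ for $j\in F_H$. We have
\[
\deg Z=(s-b-y-z)+n(|F|-b)+b=s+n|F|-N'_{k-1}=N_{k-2}-\eta\,.
\]
By \eqref{eq: num2} and \eqref{eq: num3}, Lemma \ref{lem: simple points on H} applies in degree $k-2$ to $Z\cup\{v_j\mid j\in G_0\}$. We use part $(a)$ in case (A) and part $(b)$ in case (B). It follows that $\dim V=\eta$, and that the evaluations at $v_j$ for $j\in G_0$ form a basis of $V^*$.

In case (A), put $V_U=V$. In case (B), replace the simple point $v_w$ of $Z$ by a double point and apply Lemma \ref{lem: simple points on H}$(b)$ again. Since $\eta\ge n$, the gradient map $V\to T_w$ is surjective. Let $V_U$ be the preimage of $U$. As $\nabla f(v_w)=h(v_w)\nabla f'(v_w)$, the condition $\nabla f(v_w)\in U$ means $f'\in V_U$. In both cases $\dim V_U=\rho+\rho_0$. Therefore, whatever $U$ is, there is a subset $S\subset G_0$ of size $\rho+\rho_0$ such that
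\begin{equation}\label{eq: evaluation iso}
V_U\longrightarrow\C^S\,,\qquad f'\longmapsto(f'(v_j))_{j\in S}
\end{equation}
is an isomorphism.

Put $(\alpha_j,\beta_j)=(1,1)$ for $j\in S$, and $(\alpha_j,\beta_j)=(0,1)$ for $j\in G\setminus S$. The condition at $j\in S$ becomes
\[
f'(v_j)\,h+\nabla g(v_j)=0\,.
\]
It says that $g$ vanishes on the flat point at $v_j$, and it prescribes the value $f'(v_j)$ in terms of $g$. By \eqref{eq: evaluation iso}, these values determine a unique $f'\in V_U$. Hence $(f,g)\mapsto g$ is an isomorphism from $K(v,U,\alpha,\beta)$ onto $I_{Z_S}(k)$. Here $Z_S$ consists of flat points at $v_j$ for $j\in S$, double points at $v_j$ for $j\in G\setminus S$, and simple points at all other $v_j$.

The scheme $Z_S$ has $b+z\ge1$ simple points on $H$ and at least $n$ simple points off $H$. By \eqref{eq: num1} and \eqref{eq: num4},
\[
\deg(Z_S\cap H)=ny+b+z=N'_{k-1}+(n-1)(y-b)\le N'_k\,.
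\]
There are only finitely many subsets $S\subset G_0$. So Lemma \ref{lem: Horace} shows that, for our choice of $v$, all the schemes $Z_S$ have maximal rank in degree $k$. Since $\deg Z_S=s+n|G|-\rho-\rho_0$, we obtain $\dim K(v,U,\alpha,\beta)=E$. Thus $v$ is good.

\smallskip
\noindent\emph{Step 4: choice of $b$, $y$ and $z$.} For $r\ge3$ we have $N'_r\ge N'_3\ge n^2$, and likewise $N''_r\ge(n-1)^2$. In particular $\eta<N'_{k-1}$ and $q'\ge q+n$. Define
\begin{gather*}
b\coloneqq\begin{cases}q&\text{in case (A)}\\ \lfloor(N'_{k-1}-\eta)/n\rfloor&\text{in case (B)}\end{cases}\qquad\qquad\gamma\coloneqq N'_{k-1}-nb-\eta\,,\\
z\coloneqq\min\{\gamma,\ s-m-n\}\,,\qquad y\coloneqq\eta+\gamma-z\,.
\end{gather*}
In case (A) we have $\gamma=s-N_{k-2}\ge0$. In case (B) we have $0\le\gamma\le n-1$, and $b\le|F|$ because $N'_{k-1}<a_{k-1}$. Also $s-m-n\ge1$, and $b=0$ implies $\gamma\ge1$. This proves \eqref{eq: num1} and \eqref{eq: num2}.

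Next, we have
\[
n(b+\eta)\le N'_{k-1}+(n-1)\eta\,,\qquad nN'_{k-2}=N'_{k-1}+(n-1)\frac{k-2}{k-1}N'_{k-2}\,.
\]
So \eqref{eq: num3} follows from $\eta\le\frac{k-2}{k-1}N'_{k-2}$. In case (A), the right-hand side is at least $\frac23N'_2\ge n>\eta$. In case (B), it is at least $\frac45N'_4\ge2n>\eta$.

It remains to prove \eqref{eq: num4}. Both inequalities hold if $y\le b+n-1$, because $b\le q\le q'-n$ and $N''_k\ge(n-1)^2$.

Consider case (B). We have $\gamma-z\le n-2$, so $y\le3n-3$, and it suffices to show $b\ge2n-2$. For $n\ge3$ this follows from $N'_{k-1}\ge N'_5\ge2n^2$. For $n=2$ we have $b=\lfloor(k-\eta)/2\rfloor$ with $\eta\in\{2,3\}$. If $\eta=3$, then $\rho=\rho'=1$, so $a_k-a_{k-1}=k+1$ is even and $k\ge7$. Hence $b\ge2$ for both values of $\eta$.

Consider case (A). If $z=\gamma$, then $y=\rho\le n-1$ and we are done. Otherwise $z=s-m-n$, and
\[
y=q'+1+(b+\eta)+n-N_{k-2}\,.
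\]
By \eqref{eq: num3} and $N_{k-2}-N'_{k-2}=N_{k-3}>n$, we get $y\le q'+1$. Since $\eta\le n-1$, the second inequality in \eqref{eq: num4} follows from
\begin{equation}\label{eq: last inequality}
q'\le N_{k-2}+\frac{N''_k}{n-1}-2n\,.
\end{equation}
From $N_k=s+nq'+\rho'$, $\rho'\ge1$ and $s\ge m+n+1$, we obtain
\begin{equation}\label{eq: bound q'}
(n+1)q'+q\le N_k-n-3\,.
\end{equation}
In particular $q'\le\frac{N_k}{n+1}-1$. Expanding the binomial coefficients gives
\[
N_{k-2}+\frac{N''_k}{n-1}-\frac{N_k}{n+1}=\frac{n(k-2)}{(n+1)k}N_{k-2}\,,
\]
so \eqref{eq: last inequality} holds whenever this number is at least $2n$. For $k\ge5$ it is at least $n(n+2)(n+3)/10\ge2n$. For $k=4$ it equals $n(n+2)/4$, which is at least $2n$ for $n\ge6$.

Finally, let $k=4$ and $n=2,3,4,5$. Then \eqref{eq: last inequality} asks for $q'\le3,6,12,19$ respectively, while \eqref{eq: bound q'} gives $q'\le3,7,12,19$. If $n=3$ and $q'=7$, then $s\le13$ and $a_3\ge7$. So $q\ge2$, which contradicts \eqref{eq: bound q'}. This proves \eqref{eq: num4}, and with it Claim 3 and the theorem.
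\end{proof}

\begin{remark}\label{rmk: comparison}
Let $k\ge3$ and $p\ge m+1$. Then $m+p\le2p-1\le N_2$, and $a_2+a_3-mn\ge(p-1)(p-2)(p+3)/6\ge0$. So \eqref{eq: dimension} becomes
\[
d_k=(k-1)p+(k-2)m+pm\,,
\]
which exceeds \eqref{eq: old formula} by $\binom m2$. Thus the formula of \cite[Theorem 3.1]{AS} does not give the dimension of $\sC^{(\le k)}_{p,m}$ when $k\ge3$ and $m\ge2$. For $(k,p,m)=(3,4,3)$, the dimension is $23$ rather than $20$.

One can see directly that lower-triangular loadings give a smaller model. Let $p=3$ and $m=2$, and write $t_{ij}$ and $t_{ijl}$ for the entries of the second and third cumulant tensors. If $\Lambda$ is lower-triangular, then $X_1$ involves only the first factor, and therefore $t_{12}t_{113}-t_{13}t_{112}=0$. For $\lambda_1=(1,1,0)^T$ and $\lambda_2=(1,0,1)^T$, the same expression equals $\delta_1^{(2)}\delta_2^{(3)}-\delta_2^{(2)}\delta_1^{(3)}$, which is nonzero in general.
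\end{remark}

For a point $\sC$ in the image of $\varphi_k$, let $\sL(\sC)$ be the set of complex matrices $\Lambda$ that occur in $\varphi_k^{-1}(\sC)$, taken up to permutation and nonzero rescaling of the columns.

\begin{theorem}\label{thm: threshold}
Let $k\ge3$, $p\ge2$ and $m\ge1$, let $\sC$ be the image under $\varphi_k$ of general parameters, and define
\begin{equation}\label{eq: mu}
\mu_k(p)\coloneqq\max_{2\le j\le k}\ \frac1{p+k-j}\sum_{r=j}^k\left[\binom{p+r-1}r-p\right].
\end{equation}
\begin{itemize}
\item[$(i)$] We have $c_k>0$ if and only if $m<\mu_k(p)$.
\item[$(ii)$] The set $\sL(\sC)$ is finite if and only if $m\le\mu_k(p)$.
\item[$(iii)$] If $m\le\mu_k(p)-1$, then $\sL(\sC)$ has exactly one element.
\end{itemize}
\end{theorem}

In particular, $(ii)$ and $(iii)$ hold for Lebesgue almost all real parameters. For part $(iii)$ we use the following criterion. We write $\sigma_m(\sX)$ for the $m$th secant variety of a projective variety $\sX$, that is, the closure of the union of the spans of $m$ points of $\sX$.

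\begin{proposition}[{\cite[Theorem 1.5]{MM}}]\label{prop: MM}
Let $\sX$ be an irreducible complex projective variety that spans its ambient space and whose Gauss map is generically finite. If $\dim\sigma_{m+1}(\sX)=(m+1)(\dim\sX+1)-1$, then a general point of $\sigma_m(\sX)$ lies on a unique $(m-1)$-plane spanned by $m$ points of $\sX$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm: threshold}]
Let $s=m+p$. Since $N_r$ increases with $r$, the sum $a_2+\cdots+a_k$ is the maximum of $0$ and of the numbers $\sum_{r=j}^k(N_r-p-m)$ for $2\le j\le k$. It follows that $a_2+\cdots+a_k-mn$ has the same sign as $\mu_k(p)-m$. Together with \eqref{eq: codimension}, this proves $(i)$. It also shows that $\Phi$ is generically surjective if and only if $m\le\mu_k(p)$.

To prove $(ii)$, consider $\Phi$ for the vectors $\lambda_1,\ldots,\lambda_m,e_1,\ldots,e_p$. A variation $(\dot\lambda_j)_j$ of $\Lambda$ extends to a vector in the kernel of the Jacobian matrix of $\varphi_k$ if and only if, for each $r$, the induced variation of $\sum_j\delta_j^{(r)}\lambda_j^{\otimes r}$ lies in the span of the tensors $\lambda_j^{\otimes r}$ and $e_i^{\otimes r}$. This span is the annihilator of $I_r$, so the condition says that $(\dot\lambda_j)_j$ annihilates the image of $\Phi$. It forces $\dot\lambda_j\in\C\lambda_j$ for all $j$ exactly when $\Phi$ is surjective. By generic smoothness, the kernel of the Jacobian matrix is the tangent space to a general fiber at a general point of any of its components. Hence the points $[\lambda_j]\in\PP^n$ are constant on each component if $m\le\mu_k(p)$, and they vary if $m>\mu_k(p)$.

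Now assume $m+1\le\mu_k(p)$. Let $D$ be the set of $r\in\{2,\ldots,k\}$ with $N_r\ge m+1+p$. It contains $k$. Let $Q_r$ be the quotient of $\Sym^r(\C^p)$ by the diagonal tensors, and let $\nu_r(\lambda)\in Q_r$ be the class of $\lambda^{\otimes r}$. Define
\[
\sX\coloneqq\overline{\big\{[(\delta^{(r)}\nu_r(\lambda))_{r\in D}]\big\}}\subset\PP\Big(\bigoplus_{r\in D}Q_r\Big)\,.
\]
This variety is irreducible, spans its ambient space, and has dimension at most $n+|D|-1$. For $m+1$ factors, $\Phi$ is surjective and $I_r=0$ for $r\notin D$. By the computation in Proposition \ref{prop: codimension is kernel}, the affine cone over $\sigma_{m+1}(\sX)$ has dimension
\[
\sum_{r\in D}(N_r-p)-\Big(\sum_{r\in D}(N_r-p-m-1)-(m+1)n\Big)=(m+1)(n+|D|)\,.
\]
So $\dim\sX=n+|D|-1$, and the dimension hypothesis of Proposition \ref{prop: MM} holds.

We check that the Gauss map is generically injective. Let $O\subset\PP^n$ be the set of points with all coordinates nonzero. The ratios $x_i^{k-2}x_l^2/(x_i^{k-1}x_l)$ of coordinates of $\nu_k(x)$ recover $[x]\in O$. Hence $[\nu_k]$ is an injective immersion on $O$. For every $r\in D$ the map $[\nu_r]$ is nonconstant, as $\dim Q_r\ge2$. At the point given by general $\lambda=(\xi_1,\ldots,\xi_p)$ and $\delta$, the affine tangent space of $\sX$ is
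\[
\widehat T=\bigoplus_{r\in D}\C\,\nu_r(\lambda)+\big\{(\delta^{(r)}\partial_u\nu_r(\lambda))_{r\in D}\mid u\in\C^p\big\}\,.
\]
The elements of $Q_k^*$ that annihilate $\widehat T$ are the forms of degree $k$ that vanish at $e_1,\ldots,e_p$ and are singular at $\lambda$. If $p\ge3$, they include $(\xi_jx_i-\xi_ix_j)^2x_l^{k-2}$ for all distinct $i,j,l$. If $p=2$, then $k\ge4$ because $\mu_3(2)=1$, and they include $(\xi_2x_1-\xi_1x_2)^2x_1x_2^{k-3}$. In both cases their only common zero in $O$ is $[\lambda]$. So $\widehat T$ determines $[\lambda]$.

Fix the representative $\lambda$ and a general $u$, and work modulo $\bigoplus_r\C\,\nu_r(\lambda)$. Since $[\nu_k]$ is an immersion, $\widehat T$ has exactly one element whose $k$th component is $\partial_u\nu_k(\lambda)$. Its $r$th component is $\delta^{(r)}/\delta^{(k)}$ times the nonzero class of $\partial_u\nu_r(\lambda)$. So $\widehat T$ also determines these ratios, and hence the point of $\sX$.

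By Proposition \ref{prop: MM}, the image of $\sC$ in $\sigma_m(\sX)$ lies on a unique $(m-1)$-plane spanned by points of $\sX$. It does not lie in $\sigma_{m-1}(\sX)$, for dimension reasons. As $\sX$ has codimension at least $m$, the trisecant lemma shows that this plane meets $\sX$ only in the $m$ given points. Thus every element of $\varphi_k^{-1}(\sC)$ yields the same $m$ points of $\sX$. Their components in $Q_k$ determine $[\lambda_1],\ldots,[\lambda_m]$, which proves $(iii)$.
\end{proof}

\begin{remark}
The term $j=k$ in \eqref{eq: mu} is $N_k/p-1$. This is the threshold that Lemma \ref{lem: one degree} gives for the $k$th cumulant tensor alone, and the other terms measure the gain from the lower orders. For example, with $p=8$, the fourth cumulant tensor alone determines the loadings up to finitely many choices for $m\le40$. The cumulants of orders two to four do so for $m\le48$. For $k=3$ the maximum is attained at $j=2$, and
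\[
\mu_3(p)=\frac{p(p+5)}6-\frac{2p}{p+1}\,.
\]
For fixed $k$ we have $\mu_k(p)\sim p^{k-1}/k!$ as $p\to\infty$. Table \ref{tab: filling} lists some values of $\lceil\mu_k(p)\rceil$.
\end{remark}

\begin{table}[ht]
\renewcommand*{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c|c|c|c|c}
$p$&$2$&$3$&$4$&$5$&$6$&$7$&$8$\\\hline
$k=3$&$1$&$3$&$5$&$7$&$10$&$13$&$16$\\
$k=4$&$2$&$5$&$10$&$16$&$25$&$35$&$49$\\
$k=5$&$3$&$8$&$17$&$31$&$53$&$83$&$123$\\
$k=6$&$3$&$11$&$28$&$56$&$103$&$175$&$282$
\end{tabular}
\vspace{5pt}
\caption{The smallest number of factors $\lceil\mu_k(p)\rceil$ for which the $k$th-order model has codimension zero.}\label{tab: filling}
\end{table}

For the single value $m=\lfloor\mu_k(p)\rfloor$, Theorem \ref{thm: threshold} gives finiteness and does not decide uniqueness. Uniqueness can fail there, even in positive codimension.

\begin{example}
Let $(k,p,m)=(3,4,4)$, so that $\mu_3(4)=22/5$ and $c_3=2$. Rescale the columns of $\Lambda$ so that $\delta_j^{(3)}=1$, and let $\ell$ be the linear form with $\ell(\lambda_j)=\delta_j^{(2)}$ for $j\in[4]$. The eight points $[\lambda_j]$ and $[e_i]$ lie on a smooth elliptic quartic curve $\Gamma\subset\PP^3$. The coordinates of the map $\lambda\mapsto(\ell(\lambda)\nu_2(\lambda),\nu_3(\lambda))$ span the cubics vanishing at $e_1,\ldots,e_4$. So this map embeds $\Gamma$ as an elliptic normal curve of degree $8$ in a $\PP^7$. Modulo diagonal tensors, $\sC$ is the sum of the images of four general vectors in the cone over $\Gamma$, hence it gives a general point of this $\PP^7$. Such a point lies on two $4$-secant $3$-planes of the curve, see \cite[Proposition 5.2]{CC}. Therefore $\sL(\sC)$ has at least two elements.
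\end{example}

\begin{thebibliography}{AGMO18}

\bibitem[AH95]{AH}
J.~Alexander and A.~Hirschowitz, \emph{Polynomial interpolation in several variables}, J. Algebraic Geom. \textbf{4} (1995), 201--222.

\bibitem[AGMO18]{AGMO}
E.~Angelini, F.~Galuppi, M.~Mella and G.~Ottaviani, \emph{On the number of Waring decompositions for a generic polynomial vector}, J. Pure Appl. Algebra \textbf{222} (2018), 950--965.

\bibitem[AS23]{AS}
M.~Ardiyansyah and L.~Sodomaco, \emph{Dimensions of higher order factor analysis models}, Algebr. Stat. \textbf{14} (2023), 91--108. Statements and numbering are quoted from arXiv:2209.14833.

\bibitem[BR09]{BR}
S.~Bonhomme and J.-M.~Robin, \emph{Consistent noisy independent component analysis}, J. Econometrics \textbf{149} (2009), 12--25.

\bibitem[BO08]{BO}
M.~C.~Brambilla and G.~Ottaviani, \emph{On the Alexander--Hirschowitz theorem}, J. Pure Appl. Algebra \textbf{212} (2008), 1229--1251.

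\bibitem[CC06]{CC}
L.~Chiantini and C.~Ciliberto, \emph{On the concept of $k$-secant order of a variety}, J. London Math. Soc. (2) \textbf{73} (2006), 436--454.

\bibitem[CQU17]{CQU}
P.~Comon, Y.~Qi and K.~Usevich, \emph{Identifiability of an X-rank decomposition of polynomial maps}, SIAM J. Appl. Algebra Geom. \textbf{1} (2017), 388--414.

\bibitem[DSS07]{DSS}
M.~Drton, B.~Sturmfels and S.~Sullivant, \emph{Algebraic factor analysis: tetrads, pentads and beyond}, Probab. Theory Related Fields \textbf{138} (2007), 463--493.

\bibitem[Hir85]{Hir}
A.~Hirschowitz, \emph{La m\'ethode d'Horace pour l'interpolation \`a plusieurs variables}, Manuscripta Math. \textbf{50} (1985), 337--388.

\bibitem[MM24]{MM}
A.~Massarenti and M.~Mella, \emph{Bronowski's conjecture and the identifiability of projective varieties}, Duke Math. J. \textbf{173} (2024); arXiv:2210.13524.

\bibitem[Moo85]{Moo}
A.~Mooijaart, \emph{Factor analysis for non-normal variables}, Psychometrika \textbf{50} (1985), 323--342.

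\bibitem[WS24]{WS}
K.~Wang and A.~Seigal, \emph{Identifiability of overcomplete independent component analysis}, arXiv:2401.14709 (2024).

\end{thebibliography}
\end{document}
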